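\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfPi}{\mathbf{\Pi}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\Ddiag}{\mathbf{\Delta}^{(\mathrm{diag})}}
\newcommand{\one}{\mathbf{1}}
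\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}_{\mathcal{F}}(\mathbf{B})}

\title{A Short Proof of the Error Bound for Communication-Efficient Approximate Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In communication-efficient approximate gradient coding, a parameter server (PS) estimates a gradient of length $d$ from messages of length $d/m$, some of which never arrive. Munim and Ramamoorthy construct such codes by multiplying an assignment matrix by random diagonal matrices. Their main theorem bounds the expected error of least-squares decoding, and its proof applies matrix convexity to the inverse of a random Gram matrix. In this work we prove the theorem by writing down one decoder and adding the variances of independent terms. No random matrix is inverted. The argument also removes the invertibility hypothesis and lowers the constant in the bound to one, which is best possible. The bounds for block designs, strongly regular graphs and coset bipartite graphs then follow by counting. Finally, we give a short proof of the unbiasedness and bounded variance on which the convergence of these schemes rests.
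\end{abstract}

\section{Introduction}

When a model is trained on a cluster, each iteration ends with the workers sending gradients to a parameter server (PS). This step can be slow for two reasons. Some workers, called stragglers, answer late or not at all, and the vectors being sent are long. Gradient coding \cite{tandon} deals with the first problem by storing each data subset at several workers. The same redundancy can be used to shorten the messages \cite{ye}, and less of it is needed if an approximate gradient is acceptable \cite{raviv,charles}.

Munim and Ramamoorthy \cite{mr} study codes that combine short messages with approximate recovery. Their main construction stacks $m$ copies of the assignment matrix, each multiplied by a random diagonal matrix. Their main theorem, \cite[Theorem~1]{mr}, bounds the expected error of this construction for a given assignment and set of stragglers. Their bounds for designs and graphs are derived from it.

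In this work we give a simpler proof of a stronger form of that theorem. The idea is that each worker reports the component of its partial sum along a random direction in $\mathbb{R}^m$. After multiplication by $m$, the projection onto this direction is the identity plus a noise matrix with mean zero and constant norm. The noise is independent across workers, so the error of a weighted sum of these projections is a squared bias plus a sum of variances. Choosing the weights gives the theorem. Table~\ref{tab:compare} compares the two treatments.

\begin{table}[t]
\centering
\caption{Comparison of the two analyses of the random diagonal construction.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & \textbf{Munim and Ramamoorthy \cite{mr}} & \textbf{This work}\\
\midrule
Object analyzed & Inverse of a random Gram matrix & One explicit decoder\\
Main tool & Matrix convexity of inversion & Additivity of variance\\
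Invertible Gram matrix & Assumed & Not needed\\
Constant $c$ in the bound & $(1+\epsilon^2/3)/(1-\epsilon^2)$ & $1$ (best possible)\\
Structured assignments & Spectra, interlacing, cyclotomic polynomials & Counting\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:bg} discusses earlier work and lists our contributions. Sections~\ref{sec:prob} and~\ref{sec:struct} fix the model and the assignment matrices. Section~\ref{sec:main} contains the main theorem, its proof and its corollaries. Section~\ref{sec:conv} treats unbiasedness and variance, and Section~\ref{sec:concl} concludes.

\section{Background, Related Work and Summary of Contributions}
\label{sec:bg}

The data are split into $k$ subsets with partial gradients $\mathbf{g}_1,\dots,\mathbf{g}_k\in\mathbb{R}^d$, and the PS wants their sum. There are $n$ workers. An \emph{assignment matrix} is a matrix $\bfA\in\mathbb{R}^{k\times n}$ with no zero column. Worker $u$ holds subset $i$ when $\bfA(i,u)\neq0$. We write $[a]=\{1,\dots,a\}$, and use $\one_a$ and $\bfI_a$ for the all-ones vector and the identity matrix of size $a$. The columns of a matrix $\mathbf{M}$ indexed by $\cF$ form the matrix $\mathbf{M}_{\cF}$ and keep their original labels.

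\subsection{Discussion of Related Work}

The only earlier proof of the main theorem that we know is the one in \cite{mr}. It starts from the closed form of the least-squares error, which requires the Gram matrix of the surviving columns to be invertible. It rescales this matrix by each diagonal matrix in turn, computes the mean of the result, and applies the matrix Jensen inequality $\E[\mathbf{X}^{-1}]\succeq(\E\mathbf{X})^{-1}$. Each application must then verify invertibility. For coset bipartite graphs this is done with cyclotomic polynomials, under arithmetic conditions on the parameters.

The ingredients of our proof are known. For messages of full length, bounding the optimal error by that of an explicit decoder goes back to \cite{raviv,charles}. The work of \cite{kadhe} showed that a constant decoding vector is optimal for block designs. Estimating a vector from its projection onto an isotropic random direction is standard, as is the variance of this estimate; see, e.g., \cite[Section~III-A]{rostami}. Averages of independently compressed vectors are analyzed by adding variances in distributed mean estimation \cite{konecny,jhun}, and \cite{song} combines approximate gradient codes with quantization.

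What we add is the observation that the construction of \cite{mr} can be decoded in this way with no loss in the bound. Decoders fixed in advance are set aside in \cite[Remark~1]{mr} because their bounds tend to be loose. Ours depends on the random diagonal entries, but only one worker at a time.

Symmetry of the assignment was used to obtain unbiasedness of optimal decoding in \cite{glasgow}, and it is combined with sign symmetry in \cite{mr}. Section~\ref{sec:conv} uses these same ideas, applied to a subspace instead of a matrix formula.

\subsection{Main contributions}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{mr} and has a self-contained proof of a few lines. It needs no invertibility hypothesis and has the optimal constant. Corollary~\ref{cor:struct} recovers \cite[Corollaries~1--3]{mr} without eigenvalues, and sharpens the second and third. Theorem~\ref{thm:var} and Remark~\ref{rem:had} recover the variance bound of \cite[Theorem~3]{mr}. We do not revisit the null-space construction or the worst-case lower bound of \cite{mr}.

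\section{Problem Formulation}
\label{sec:prob}

We use the model of \cite{mr}. Fix a communication reduction factor $m\ge1$, and cut each $\mathbf{g}_i$ into $m$ blocks of length $d/m$. Let $\bfZ\in\mathbb{R}^{(d/m)\times mk}$ have the $j$-th block of $\mathbf{g}_i$ as its column $(j-1)k+i$. With $\bfF:=\bfI_m\otimes\one_k$, the columns of $\bfZ\bfF$ are the blocks of the full gradient.

Given an encoding matrix $\bfB\in\mathbb{R}^{mk\times n}$, worker $u$ sends $\bfZ\bfB(:,u)$. The PS hears from a set $\cF\subseteq[n]$ of $f=n-s$ workers, where $s$ is the number of stragglers. It outputs $\bfZ\bfB_{\cF}\bfR$ for a decoding matrix $\bfR\in\mathbb{R}^{f\times m}$ whose rows are indexed by $\cF$.

\begin{defn}
The approximation error is $\Err:=\min_{\bfR}\|\bfB_{\cF}\bfR-\bfF\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.
\end{defn}

\section{Structured Assignment Matrices}
\label{sec:struct}

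The following classes are needed only for the applications.

\begin{defn}
An assignment matrix $\bfA$ is \emph{bi-regular} if it is binary, with $\delta$ ones in each column and $\gamma$ ones in each row. We distinguish three special cases.
\begin{itemize}
\item \emph{Balanced incomplete block design (BIBD).} Any two distinct columns have inner product $\lambda$, where $\lambda<\delta$.
\item \emph{Strongly regular graph (SRG).} $\bfA$ is the adjacency matrix of a graph. The columns of two distinct vertices have inner product $\lambda$ if the vertices are adjacent, and $\mu$ otherwise.
\item \emph{Coset bipartite graph.} Here $n=mk$, and $\bfA(i,u)=1$ exactly when $u-i \bmod k$ lies in a fixed $\delta$-subset of $\mathbb{Z}_k$. Thus $\bfA=[\bfC\ \cdots\ \bfC]$ with $\bfC$ circulant, and $\gamma=m\delta$.
\end{itemize}
\end{defn}

\section{Error Bound for Post Multiplication by Diagonal Matrices}
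\label{sec:main}

Fix $\epsilon\in[0,1)$, and let $X$ be uniform on $[-1-\epsilon,-1+\epsilon]\cup[1-\epsilon,1+\epsilon]$. For $\epsilon=0$ it is a random sign. Let $\bfD_1,\dots,\bfD_m$ be $n\times n$ diagonal matrices whose diagonal entries are independent copies of $X$. The encoding matrix of \cite{mr} is given by
\begin{equation}\label{eq:cons}
\bfB^T=[\,\bfD_1\bfA^T\mid\cdots\mid\bfD_m\bfA^T\,].
\end{equation}
Fix a nonempty $\cF\subseteq[n]$. Let $\Del:=\bfA_{\cF}^T\bfA_{\cF}$, let $\Ddiag$ be its diagonal part, and put
\[
\bfb:=\bfA_{\cF}^T\one_k,\qquad \bfK_c:=\Del+c(m-1)\Ddiag .
\]
For $m\ge2$ and $c>0$, the matrix $\bfK_c$ is positive definite. If $m=1$ and $\Del$ is singular, a case excluded in \cite{mr}, then $\bfK_c^{-1}\bfb$ stands for any solution of the normal equations $\Del\bfx=\bfb$.

\begin{thm}\label{thm:main}
For the construction in \eqref{eq:cons} and every $c\ge1$,
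\begin{equation}\label{eq:main}
\E[\Err]\le mk-m\,\bfb^T\bfK_c^{-1}\bfb .
\end{equation}
\end{thm}

Theorem~1 of \cite{mr} is the case $c=c_\epsilon$, under the additional hypothesis that $\bfB_{\cF}^T\bfB_{\cF}$ is invertible, where
\[
c_\epsilon:=\E[X^2]\,\E[X^{-2}]=\frac{1+\epsilon^2/3}{1-\epsilon^2}\ge1 .
\]

\begin{proof}
For each worker $u$, let
\[
\bfv_u:=[\bfD_1(u,u)\ \cdots\ \bfD_m(u,u)]^T,\qquad
\bfN_u:=m\,\frac{\bfv_u\bfv_u^T}{\|\bfv_u\|_2^2}-\bfI_m .
\]
The matrices $\bfN_u$ are independent, have trace zero, and satisfy $\|\bfN_u\|_F^2=m^2-2m+m=m(m-1)$. They also have mean zero. Indeed, an off-diagonal entry is odd in one coordinate of $\bfv_u$, while the diagonal entries are identically distributed and sum to zero.

Given $\bfx\in\mathbb{R}^{\cF}$, decode with
\begin{equation}\label{eq:dec}
\bfR(u,:):=m\,\bfx(u)\,\bfv_u^T/\|\bfv_u\|_2^2,\qquad u\in\cF .
\end{equation}
On the rows $i,k+i,\dots,(m-1)k+i$, column $u$ of $\bfB$ equals $\bfA(i,u)\bfv_u$, and $\bfF$ equals $\bfI_m$. These rows of $\bfB_{\cF}\bfR-\bfF$ therefore form the matrix
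\[
\sum_{u\in\cF}\bfA(i,u)\,\bfv_u\bfR(u,:)-\bfI_m
=\big((\bfA_{\cF}\bfx)(i)-1\big)\bfI_m+\sum_{u\in\cF}\bfA(i,u)\,\bfx(u)\,\bfN_u .
\]
In its expected squared norm all cross terms vanish, since the $\bfN_u$ are independent with mean zero. Summing over $i\in[k]$ gives
\begin{align}
\E[\Err]\le\E\|\bfB_{\cF}\bfR-\bfF\|_F^2
&=m\|\bfA_{\cF}\bfx-\one_k\|_2^2+m(m-1)\,\bfx^T\Ddiag\bfx \label{eq:bv}\\
&\le m\big(k-2\bfb^T\bfx+\bfx^T\bfK_c\bfx\big),\nonumber
\end{align}
where the last step uses $c\ge1$. Taking $\bfx=\bfK_c^{-1}\bfb$ yields \eqref{eq:main}.
\end{proof}

\begin{example}
Let $\bfA=[1\ \ 1]$, $m=2$, $\epsilon=0$ and $\cF=\{1,2\}$. Then $\bfx=\bfK_1^{-1}\bfb=\frac13\one_2$, and the bound is $2/3$. The vectors $\bfv_1,\bfv_2$ are parallel or orthogonal, each with probability $1/2$. In these two cases the decoder \eqref{eq:dec} has error $10/9$ and $2/9$, with mean $2/3$. The optimal errors are $1$ and $0$.
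\end{example}

\begin{remark}
Suppose that $m\ge2$ and $\bfb\ne\mathbf{0}$. The right side of \eqref{eq:main} is then strictly increasing in $c$, so the choice $c=1$ improves on \cite{mr} whenever $\epsilon>0$. No smaller constant is valid in general. If the columns of $\bfA_{\cF}$ are orthogonal, then so are those of $\bfB_{\cF}$, and $\bfK_1=m\Ddiag$. Hence, for every realization,
\[
\Err=mk-\sum_{u\in\cF}\frac{\|\bfF^T\bfB(:,u)\|_2^2}{\|\bfB(:,u)\|_2^2}
=mk-\sum_{u\in\cF}\frac{\bfb(u)^2}{\Del(u,u)}
=mk-m\,\bfb^T\bfK_1^{-1}\bfb .
\]
\end{remark}

For the matrices of Section~\ref{sec:struct}, equal weights suffice. The PS can thus meet the following bounds without solving a linear system.

\begin{cor}\label{cor:struct}
Let $\bfA$ be bi-regular. For the construction in \eqref{eq:cons} with any $\epsilon\in[0,1)$,
\begin{equation}\label{eq:cor}
\E[\Err]\le mk-\frac{m\delta^2f}{\rho+(m-1)\delta},
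\end{equation}
where one may take
\[
\rho=\begin{cases}
\delta+(f-1)\lambda & \text{for a BIBD},\\
\delta+(f-1)\mu+\delta\max\{\lambda-\mu,0\} & \text{for an SRG},\\
\gamma\delta & \text{for any bi-regular }\bfA.
\end{cases}
\]
\end{cor}

\begin{proof}
In each case every row sum of $\Del$ is at most $\rho$. For a BIBD it equals $\rho$. For an SRG, row $u$ sums to $\delta+(f-1)\mu+(\lambda-\mu)e_u$, where $e_u\le\delta$ is the number of neighbors of $u$ in $\cF$. In general, $\Del$ is a submatrix of the nonnegative matrix $\bfA^T\bfA$, whose rows sum to $\gamma\delta$. Since $\bfb=\delta\one_f$ and $\Ddiag=\delta\bfI_f$, putting $\bfx=t\one_f$ in \eqref{eq:bv} gives
\[
\E[\Err]\le m\big(k-2t\delta f+t^2f(\rho+(m-1)\delta)\big).
\]
Take $t=\delta/(\rho+(m-1)\delta)$.
\end{proof}

\begin{remark}
For BIBDs, and for SRGs with $\lambda\ge\mu$, these are the bounds of \cite[Corollaries~1 and~2]{mr}. For SRGs with $\lambda<\mu$, the denominator in \cite{mr} has an extra positive term, so \eqref{eq:cor} is smaller. For coset bipartite graphs, $\rho=m\delta^2$ gives \cite[Corollary~3]{mr} with $c_\epsilon$ replaced by $1$. The conditions imposed there, that $\epsilon>0$ and that $k$ is a power of a prime not dividing $\delta$, are not needed for this bound. They also serve in \cite{mr} to prove exact recovery when $s=0$, which \eqref{eq:cor} does not give.
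\end{remark}

\section{Convergence Analysis}
\label{sec:conv}

Now let each worker straggle with probability $q<1$, independently of the other workers and of the diagonal matrices. The work of \cite{mr} deduces convergence from a result on stochastic gradient descent \cite{ghadimi}, after showing that the rescaled least-squares estimate is unbiased and has bounded variance. We prove these two properties directly.

Let $\bfPi$ be the orthogonal projection onto the column space of $\bfB_{\cF}$, with $\bfPi=\mathbf{0}$ if $\cF=\emptyset$. Every optimal $\bfR$ satisfies $\bfB_{\cF}\bfR=\bfPi\bfF$, so the PS outputs $\bfZ\bfPi\bfF$. Write $\bfa_u:=\bfA(:,u)$, so that $\bfB(:,u)=\bfv_u\otimes\bfa_u$.

\begin{thm}\label{thm:var}
Let $\bfA$ come from a BIBD, a vertex-transitive SRG or a coset bipartite graph, and let $\bfB$ be as in \eqref{eq:cons}. Put $\zeta:=1-\E[\Err]/(mk)$, where the expectation now includes $\cF$. Then $\zeta>0$, and for every fixed $\bfZ$,
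\[
\E\big[\zeta^{-1}\bfZ\bfPi\bfF\big]=\bfZ\bfF,\qquad
\E\big\|\zeta^{-1}\bfZ\bfPi\bfF-\bfZ\bfF\big\|_F^2\le mk\,(\zeta^{-1}-1)\,\|\bfZ\|_2^2 .
\]
\end{thm}

\begin{proof}
Call an orthogonal matrix $\bfU$ a \emph{symmetry} if there is a permutation $\pi$ with $\bfU\bfa_u=\bfa_{\pi(u)}$ for all $u$. Every symmetry fixes $\sum_u\bfa_u=\gamma\one_k$. We claim that a vector fixed by all symmetries is a multiple of $\one_k$. For the two graph families, the automorphisms and the cyclic shifts, respectively, are symmetries that permute the coordinates transitively. For a BIBD, the reflection across the column space of $\bfA$ is a symmetry, so a fixed vector has the form $\bfA\mathbf{z}$. The reflection across the hyperplane $(\bfa_u-\bfa_w)^\perp$ is also a symmetry, as it swaps $\bfa_u,\bfa_w$ and fixes the other columns. Thus $0=(\bfa_u-\bfa_w)^T\bfA\mathbf{z}=(\delta-\lambda)(\mathbf{z}(u)-\mathbf{z}(w))$ for all $u\neq w$, which proves the claim.

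Let $\bfS$ be an $m\times m$ signed permutation matrix and $\bfU$ a symmetry. The orthogonal matrix $\bfS\otimes\bfU$ sends $\bfv_u\otimes\bfa_u$ to $\bfS\bfv_u\otimes\bfa_{\pi(u)}$. The workers are i.i.d.\ and $\bfS\bfv_u$ has the law of $\bfv_u$, so this matrix preserves the law of the column space of $\bfB_{\cF}$. Hence it commutes with $\E\bfPi$. Take $\bfU=\bfI_k$. Sign changes show that the off-diagonal $k\times k$ blocks of $\E\bfPi$ vanish, and permutations show that the diagonal blocks agree, so $\E\bfPi=\bfI_m\otimes\bfT$. Taking $\bfS=\bfI_m$ gives $\bfU\bfT\one_k=\bfT\bfU\one_k=\bfT\one_k$. By the claim, $\bfT\one_k=\alpha\one_k$ for some $\alpha$, that is, $\E[\bfPi\bfF]=\alpha\bfF$.

Since $\bfPi$ is an orthogonal projection,
\[
\E\|\bfPi\bfF\|_F^2=\operatorname{tr}\big(\bfF^T\E[\bfPi\bfF]\big)=\alpha mk,
\qquad \Err=mk-\|\bfPi\bfF\|_F^2 .
\]
So $\alpha=\zeta$. It is positive because $\bfF^T\bfB(:,u)=\delta\bfv_u\ne\mathbf{0}$, so that $\bfPi\bfF\neq\mathbf{0}$ whenever $\cF\ne\emptyset$. Finally, $\E\|\zeta^{-1}\bfPi\bfF-\bfF\|_F^2=\zeta^{-2}\cdot\zeta mk-mk$. Multiplying by $\bfZ$ gives both assertions.
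\end{proof}

\begin{remark}\label{rem:had}
Theorem~3 of \cite{mr} also covers the deterministic matrix $\bfB=\mathbf{H}^T\otimes\bfC$, where $\bfC$ is the circulant block of a coset bipartite graph and $\mathbf{H}$ is an $m\times m$ Hadamard matrix with rows $\mathbf{h}_j^T$. These rows are orthogonal, so $\bfPi=\frac1m\sum_j\mathbf{h}_j\mathbf{h}_j^T\otimes\bfPi_j$, where $\bfPi_j$ projects onto the span of the columns of $\bfC$ that survive in the $j$-th group of $k$ workers. The $\bfPi_j$ have a common mean $\bfT$, which commutes with cyclic shifts. Thus $\E\bfPi=\bfI_m\otimes\bfT$ with $\bfT\one_k=\alpha\one_k$. The last paragraph of the proof applies with $\mathbf{h}_j$ in place of $\bfv_u$.
\end{remark}

\section{Conclusions and Future Work}
\label{sec:concl}

The error bound of Munim and Ramamoorthy follows from the bias and variance of a decoder that treats each worker separately. With $c=1$, the bound is exactly the expected error of that decoder under the best weights. It therefore does not reflect what the PS gains by decoding the messages jointly. This gain can be substantial: for suitable coset bipartite graphs with no stragglers, the optimal error is zero \cite[Proposition~1]{mr}. It would be useful to have an equally simple bound that captures this gain when there are few stragglers.

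\end{document}
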